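\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{The Throughput--Memory Trade-off of Random Access with Successive Interference Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a subpolynomial factor, how many collision signals a receiver must store to bring the throughput of random access close to one. The setting is the slotted collision channel with Poisson arrivals and unrestricted digital feedback. The receiver cancels decoded packets from stored signals, and can tell only whether a signal contains zero, one or more packets. With room for $m$ signals, every protocol has throughput at most $1-c/(m+1)$, where $c>0$ is an absolute constant. The same holds when only the average storage is constrained. We also construct a protocol with stable throughput $1-\exp(O(\sqrt{\log m}))/m$. In this model, $\varepsilon^{-1+o(1)}$ stored signals are therefore necessary and sufficient for throughput $1-\varepsilon$.
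\end{abstract}

\begin{IEEEkeywords}
random access, successive interference cancellation, signal memory, maximum stable throughput, tree algorithms, Poisson processes.
\end{IEEEkeywords}

\section{Introduction}
In random access, users who do not know of each other send packets to an access point (AP) over a common slotted channel. With successive interference cancellation (SIC), the AP stores collision signals and subtracts packets from them as these become known. Yu and Giannakis \cite{yu2007} combined SIC with tree splitting. Their algorithm, SICTA, has throughput $\log 2$ up to small oscillations, more than any protocol achieves without stored signals.

The price of this gain is signal memory. Vogel, Deshpande, Stefanovi\'c and Kellerer \cite{vogel2024} proved that $\log 2$ is the best leading-order throughput of $d$-ary SICTA for every $d$. They then took the number of collisions as a measure of memory, and found numerically that it falls quickly when some throughput is given up. Their observation concerns one family of algorithms. We address the question behind it: how much signal memory does a given throughput require, if the protocol can be chosen freely?

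Section \ref{sec:overview} describes the new ideas. Section \ref{sec:results} defines the model and states the results, and Section \ref{sec:background} gives background and related work. The proofs are in Section \ref{sec:analysis}.

\subsection{Overview of our contributions}\label{sec:overview}
Our main contribution is a converse for all protocols whose receiver uses SIC. We are not aware of an earlier bound showing that finite signal memory rules out throughput one. The difficulty is that collisions are no longer losses, and that idle slots can be made very rare. We use a different source of loss. If two stored signals are reduced to the same two packets, then at most one of them will ever yield a packet. By deleting one user and inserting a bounded number of others, we show that no protocol can keep the rate of such coincidences below order $1/m$.

For this to work, the AP must not know the users too precisely. A direct count of the possible outcomes allows it to learn $\log m$ bits per decoded packet, which would cost a power of $m$. We replace this by a constant, by colouring the users at random and describing one colour class in terms of the other.

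We then show that the exponent is correct. Our protocol runs a sequence of coded ALOHA frames. In each frame, the AP locates some users by elimination before it has decoded them. These users transmit along with the users of the neighbouring frames, so that a slot which would have been idle delivers a packet instead.

\section{Results}\label{sec:results}
\subsection{A mathematical model for random access with SIC}\label{sec:model}
Each user has one packet and is identified with its \emph{label} in $[0,\infty)\times[0,1]$. The first coordinate is its arrival time and the second contains its private random bits. The users form a Poisson process $\omega$ whose intensity measure $\mu$ is $\lambda$ times Lebesgue measure.

Before slot $t=1,2,\ldots$, the AP announces a measurable set $S_t\subset[0,t-1]\times[0,1]$. The undecoded users in $S_t$ transmit, and the AP stores the result as \emph{signal} $t$. The \emph{residual} of a stored signal is the set of its users that are still undecoded. The AP sees whether a residual has size $0$, $1$ or at least $2$. If the size is $1$, it decodes the user, learns its label and cancels it from all stored signals. Empty signals are erased. When all residuals have size at least $2$, the AP may discard any signals it likes, and the next slot begins.

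A \emph{protocol} chooses the sets $S_t$ and the discarded signals as measurable functions of all past observations and of independent common randomness. It may depend on $\lambda$. Computation, feedback and digital memory are free.

An AP which postpones cancellations, or performs them in another order, is covered too. The AP above can imitate it without storing more, since it knows the entire content of every signal that it has emptied.

Let $A_t\ge1$ be the number of stored signals just after slot $t$ is received, and let $N_T$ be the number of users decoded in the first $T$ slots. The average storage is
\begin{equation}
\bar a_T=\frac1T\sum_{t=1}^T\E[A_t]\,.
\end{equation}
A protocol has \emph{memory} $m$ if it keeps at most $m$ signals between slots, so that $A_t\le m+1$. It is \emph{stable} if the expected number of users that have arrived and are undecoded stays bounded. The maximum stable throughput $\MST(m)$ is the supremum of the rates $\lambda$ that admit a stable protocol of memory $m$.

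\subsection{Main results}
\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, there are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}
\item For every $\lambda>0$, every protocol and every $T\ge1$,
\begin{equation}\label{eq:converse}
\frac{\E[N_T]}{T}\le 1-\frac{c}{\bar a_T}\,.
\end{equation}
In particular, $\MST(m)\le1-c/(m+1)$ for all $m\ge0$.
\item For all $m\ge2$,
\begin{equation}\label{eq:achieve}
\MST(m)\ge1-\frac{\exp(C\sqrt{\log m})}{m}\,.
\end{equation}
\end{enumerate}
Hence $1-\MST(m)=m^{-1+o(1)}$ as $m\to\infty$.
\end{theorem}
The first statement is proved in Sections \ref{sec:runs}--\ref{sec:surgery} and the second in Sections \ref{sec:batch}--\ref{sec:protocol}. A stable protocol has $\E[N_T]=\lambda T-O(1)$, so we obtain the following.

\begin{corollary}
In the same model, every protocol that is stable at rate $1-\varepsilon$ satisfies $\liminf_T\bar a_T\ge c/\varepsilon$. As $\varepsilon\to0$, memory $\varepsilon^{-1}\exp\big(O(\sqrt{\log(1/\varepsilon)})\big)$ suffices for stability at this rate.
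\end{corollary}

\section{Background}\label{sec:background}
\subsection{Tree algorithms and successive interference cancellation}
In the binary tree algorithm \cite{capetanakis1979}, colliding users split into two groups by tossing coins, and the groups are resolved one after the other. No signals are stored. The number of slots needed for $n$ users has second moment $O(1+n^2)$, see \cite{massey1981}.

SICTA keeps the signal of the parent collision. Cancelling the packets of the earlier groups leaves the signal of the last group, which saves a slot. This needs only the cancellation of decoded packets. Thus $d$-ary SICTA is a protocol in our sense, for any splitting probabilities and with gated, windowed or free access. So is irregular repetition slotted ALOHA \cite{liva2011}, where each user repeats its packet in random slots of a frame.

\subsection{Related work}
For $m=0$, Pippenger \cite{pippenger1981} bounded the throughput away from one by an information argument, and Tsybakov and Likhanov \cite{tsybakov1987} proved the bound $0.568$. Lemma \ref{lem:cells} below is in the spirit of Pippenger's argument.

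The closest earlier work on $m>0$ is that of Peeters and Van Houdt \cite{peeters2010}, who design and analyse tree algorithms with a fixed number of signal memory locations; see also \cite{andreev2011}. The capacity of the channel with SIC is studied in \cite{peeters2015}. Collision counts are used as a measure of memory in \cite{vogel2024,vogel2023}.

With frames of unbounded length, throughput one can be approached. Narayanan and Pfister \cite{narayanan2012} showed this with the soliton distribution, which goes back to the erasure codes of Luby et al.\ \cite{luby2001}. Our frames use a perturbation of this distribution. A converse for such schemes without feedback, in terms of the code rate, is given in \cite{paolini2012}. Our analysis of a frame adapts the method of Janson and {\L}uczak \cite{janson2007} for the $k$-core. The elimination rule that locates users is the COMP decoder of group testing, see \cite{chan2011}.

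Several stronger models have been considered. They allow multi-packet reception \cite{stefanovic2021}, signatures that can be read from a collision \cite{goseling2016}, joint decoding of several collisions \cite{bender2022}, or feedback of the collision signal itself \cite{vogel2023}. Theorem \ref{thm:main} makes no claim about these.

\section{Analysis}\label{sec:analysis}
\subsection{Runs, cells and pairs}\label{sec:runs}
Fix $T$ and a protocol. Only users arriving before time $T$ matter, so we take $\mu$ to be finite. The common randomness is held fixed whenever we compare two configurations of users. We use the multivariate Mecke formula \cite[Chapter 4]{last2017}: for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\substack{x_1,\ldots,x_q\in\omega\\ \text{distinct}}}f\big(x_1,\ldots,x_q;\omega\setminus\{x_1,\ldots,x_q\}\big)=\int\E f(x_1,\ldots,x_q;\omega)\,\mu^q(\dd x)\,.
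\end{equation}

We divide the \emph{run} of the protocol into steps. In each step, the AP looks for the oldest stored signal whose residual has size at most one. If there is one, it is \emph{selected}: its user, if any, is decoded, and the signal is erased. Otherwise the AP makes its discards and receives the next slot, or stops if it has received $T$ slots.

Let $F_s$ be the union of the sets $S_j$ over the signals $j$ selected before step $s$. The users decoded before step $s$ are exactly those in $\omega\cap F_s$. The residual of a stored signal $l$ at step $s$ is therefore $\omega\cap S_l\setminus F_s$. If signal $j$ decodes $x$ at step $s$, we call
\begin{equation}
Z(x)=S_j\setminus F_s
\end{equation}
the \emph{cell} of $x$. Cells are disjoint, and $\omega\cap Z(x)=\{x\}$.

A signal is \emph{useful} if it decodes a user during the run, and \emph{wasted} otherwise. There are $W=T-N_T$ wasted signals. If the residual of a stored signal has size two at some step, we call this residual the \emph{pair} of the signal. A signal has at most one pair.

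If a signal with pair $\{x,y\}$ decodes $y$, then $x$ is the \emph{parent} of $y$ and $y$ is a \emph{child} of $x$. In this case $x$ is decoded first, at a step at which the signal is stored and has residual $\{x,y\}$. A user has at most one parent. A decoded user is \emph{clean} if it is not in the pair of a wasted signal. At most $2W$ decoded users are not clean.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $s$ be a step of the run on $\omega$, and let $\omega'\cap F_s=\omega\cap F_s$. Suppose that for all $r<s$ and all signals $l$ stored at step $r$,
\begin{equation}\label{eq:local}
|\omega\cap S_l\setminus F_r|\ge2\quad\Longrightarrow\quad|\omega'\cap S_l\setminus F_r|\ge2\,.
\end{equation}
Then the runs on $\omega$ and $\omega'$ have the same first $s-1$ steps.
\item Among the signals with a given pair, at most one is useful.
\item Let $x$ be clean and decoded by signal $i$. Then no signal other than $i$ ever has residual $\{x\}$. Every signal other than $i$ whose pair contains $x$ decodes a child of $x$.
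\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows by induction over the steps. The signals passed over in a step are passed over for $\omega'$ as well, by \eqref{eq:local}. The selected signal has the same residual, because its set is contained in $F_s$.

The second claim holds because a useful signal decodes the member of its pair that is decoded later.

For the third claim, let $l\ne i$. If the pair of $l$ contains $x$, then $l$ is useful and must decode the other member of its pair. If $l$ ever has residual $\{x\}$, then $l$ is wasted. This cannot be its initial residual, since it would then have been selected at once. Residuals lose at most one user per step, so the pair of $l$ contains $x$, a contradiction.
\end{proof}

\subsection{The size of the cells}
Suppose that $x$ is decoded at a step at which $a$ signals are stored. We call $x$ \emph{$\delta$-typical} if
\begin{equation}\label{eq:typical}
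\delta\le\mu(Z(x))\le\frac1\delta\qquad\text{and}\qquad\mu\big(Z(x)\cap S_l\big)\ge\frac{\delta}{a}
\end{equation}
for each of these signals $l$ with $x\in S_l$.

\begin{lemma}\label{lem:cells}
For $\delta\le1/16$, the expected number of decoded users that are not $\delta$-typical is at most $8T/\log_2\frac1{8\delta}$.
\end{lemma}
\begin{proof}
Colour the users red or blue by independent fair coins, which the protocol does not see. The colour classes $\omega_{\rm r}$ and $\omega_{\rm b}$ are independent Poisson processes of intensity $\mu/2$.

Consider the first step at which signal $j$ is stored and its residual has at most one blue user. Let $R_j$ be the number of red users in the residual at that step, and put $R_j=0$ if there is no such step. Given $\omega$, the successive residuals of $j$ are initial segments of one fixed list. Hence $R_j$ is at most the number of red users preceding the second blue user in that list, and $\E[R_j]\le2$.

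The run can be reconstructed from $\omega_{\rm b}$ and $R=(R_1,\ldots,R_T)$, provided that we are told the label of each red user at the moment it is decoded. Indeed, a signal whose residual has two blue users is not selected. Once it has fewer, $R_j$ gives its number of red users, and we update this number whenever a red user is decoded.

Fix $\omega_{\rm b}$ and a vector $r\in\mathbb{N}_0^T$. Carry out the reconstruction with $r$ in place of $R$ and with arbitrary labels $y_1,y_2,\ldots$, stopping at any inconsistency. When $y_i$ is requested, its cell $Z_i$ is already determined by $y_1,\ldots,y_{i-1}$, and it is disjoint from $Z_1,\ldots,Z_{i-1}$. So is the set $B_i\subset Z_i$ of labels that would violate \eqref{eq:typical}.

Write $z_i=\mu(Z_i)$. If $z_i\le1/\delta$, then $\mu(B_i)\le\delta$. If $z_i>1/\delta\ge16$, then $\frac12z_i\ex^{-z_i/2}\le1/z_i\le\delta$. With $\Lambda=1/(8\delta)$, we get in both cases
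\begin{equation}\label{eq:half}
\int_{Z_i}\Lambda^{\one\{y\in B_i\}}\,\ex^{-z_i/2}\,\frac{\mu(\dd y)}2\le\frac1\ex+\frac18<\frac12\,.
\end{equation}

Let $b$ be the number of decoded red users that are not $\delta$-typical. If $R=r$ and the decoded red users are $y_1,\ldots,y_q$, then $y_i\in Z_i$ for all $i$, and $Z_1\cup\dots\cup Z_q$ contains no other red user. Apply \eqref{eq:mecke} to $\omega_{\rm r}$, and integrate over $y_q,\ldots,y_1$ in turn using \eqref{eq:half}. This gives
\begin{equation}
\E\big[\Lambda^b\,\one\{R=r\}\mid\omega_{\rm b}\big]\le\sum_{q\ge0}2^{-q}=2\,.
\end{equation}
Multiply by $\prod_j2^{-r_j-1}$ and sum over $r$ to obtain $\E\big[\Lambda^b\prod_j2^{-R_j-1}\big]\le2$. By Jensen's inequality,
\begin{equation}
\E[b]\log_2\Lambda\le1+3T\le4T\,.
\end{equation}
The run does not depend on the colours, so the expectation in the lemma equals $2\E[b]$.
\end{proof}

\subsection{The number of parents}
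We will need many couples of a parent and a child that are both typical. The next lemma excludes the possibility that a few exceptional users are the parents of all others.

\begin{lemma}\label{lem:parents}
Let $P$ be the number of users that have a child. Then $\E[P+W]\ge c_1T$ with $c_1=2^{-37}$.
\end{lemma}
\begin{proof}
Put $\delta_0=2^{-35}$. Let $\mathcal L(\omega)$ be the set of clean, $\delta_0$-typical users without children. By Lemma \ref{lem:cells}, $\E|\mathcal L|\ge\frac34T-3\E[W]-\E[P]$.

Let $\mathcal H$ be the set of all $(y,y')$ such that $y'\in\omega$, $y\in\mathcal L(\omega\setminus\{y'\})$, and $y'$ lies in the cell of $y$ in the run on $\omega\setminus\{y'\}$. By \eqref{eq:mecke},
\begin{equation}
\E|\mathcal H|=\E\sum_{y\in\mathcal L}\mu(Z(y))\ge\delta_0\,\E|\mathcal L|\,.
\end{equation}

Let $(y,y')\in\mathcal H$. Since cells are disjoint, $y'$ determines $y$. Suppose that signal $j$ decodes $y$ at step $s$ of the run on $\omega\setminus\{y'\}$. By Lemma \ref{lem:basic}, the run on $\omega$ has the same first $s-1$ steps, and in it $j$ has residual $\{y,y'\}$ at step $s$.

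Up to that step, no other signal has a residual of size two containing $y$. In the run on $\omega\setminus\{y'\}$, such a signal would have residual $\{y\}$ or a pair containing $y$. Both are impossible, because $y$ is clean and has no child in that run. Thus $\{y,y'\}$ is the first pair containing $y$ in the run on $\omega$, and $y$ determines $y'$.

Consequently each user occurs in at most two elements of $\mathcal H$. In the run on $\omega$, the signal $j$ is either wasted or has a parent in its pair. Hence $|\mathcal H|\le2W+2P$. Combining the three bounds gives $(2+3\delta_0)\E[P+W]\ge\frac34\delta_0T$.
\end{proof}

\subsection{The upper bound on the throughput}\label{sec:surgery}
\textbf{Proof of the first statement of Theorem \ref{thm:main}:}
We have to show that $\E[W]\ge cT/\bar a$, where $\bar a=\bar a_T\ge1$. We may assume that $\E[W]\le c_1T/100$. Put $k=100/c_1$, and fix $\delta\le1/16$ so small that the bound in Lemma \ref{lem:cells} is at most $T/k$.

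Call a decoded user $x$ \emph{regular} if it is clean and $\delta$-typical, and
\begin{enumerate}
\item[(i)] it has at most $k$ children;
\item[(ii)] when it is decoded, at most $k(k+2)$ stored signals have a residual that contains $x$ and has size at most $k+2$;
\item[(iii)] when it is decoded, at most $k\bar a$ signals are stored.
\end{enumerate}
At most $T/k$ users violate (i). The same holds for (ii), since each signal is counted for at most $k+2$ users. For (iii), match each selection that lowers the number of stored signals from $a$ to $a-1$ with the latest slot that raised it to $a$. This matching is injective, so the values $a$ add up to at most $\sum_tA_t$. In expectation, at most $T/k$ users violate (iii). The number $I$ of decoded users that are not regular therefore satisfies $\E[I]\le 6c_1T/100$.

Call $(x,y)$ a \emph{good couple} if $y$ is a child of $x$, and $x$, $y$ and all children of $y$ are regular. Choose one child of each parent. An irregular user spoils at most three of the resulting couples. By Lemma \ref{lem:parents},
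\begin{equation}\label{eq:good}
\E[\text{number of good couples}]\ge\E[P]-3\E[I]\ge c_1T/2\,.
\end{equation}

\emph{Step 1: modifying the configuration.}
Let $(x,y)$ be a good couple. Say that signal $i$ decodes $x$ at step $s$, and signal $j$ decodes $y$ at step $s'>s$. Choose a label $x'\in Z(x)\cap S_j$. Choose also a set $B$ consisting of one label from $Z(z)$ for each child $z$ of $y$. All chosen labels are to lie outside $\omega$. Put
\begin{equation}
\omega^\circ=(\omega\setminus\{y\})\cup B\,,\qquad\omega'=\omega^\circ\cup\{x'\}\,.
\end{equation}
The children of $y$ are decoded after step $s'$. So $B$ is disjoint from $F_{s'+1}$, which contains $S_i\cup S_j$.

For every step $r\le s'$ and every signal $l\ne j$ stored at step $r$, we have
\begin{equation}\label{eq:repair}
|\omega\cap S_l\setminus F_r|\ge2\quad\Longrightarrow\quad|\omega^\circ\cap S_l\setminus F_r|\ge2\,.
\end{equation}
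Only a residual of the form $\{y,z\}$ needs checking. Since $y$ is clean, $l$ then decodes the child $z$, and $B$ contains a point of $Z(z)\subset S_l\setminus F_r$.

\emph{Step 2: the run on $\omega'$ wastes a signal.}
For $r\le s$, the set $S_j\setminus F_r$ contains $x$ and $x'$. By \eqref{eq:repair} and Lemma \ref{lem:basic}, the runs on $\omega$ and $\omega'$ have the same first $s-1$ steps. At step $s$ of the run on $\omega'$, both $i$ and $j$ have residual $\{x,x'\}$.

No third signal has this residual at any step up to $s$. In the run on $\omega$, it would have residual $\{x\}$ or $\{x,y\}$. The first is impossible because $x$ is clean. The second would make $x$ a child of $y$, because $y$ is clean.

Thus, in the run on $\omega'$, the user $x'$ lies in a pair shared by at least two signals, and $j$ is one of the first two signals to reach this pair. By Lemma \ref{lem:basic}, there are at most $W(\omega')$ shared pairs. Given $\omega'$, there are therefore at most $4W(\omega')$ possibilities for $(x',j)$.

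\emph{Step 3: recovering $y$ and $B$.}
Fix $\omega'$, $x'$ and $j$, and hence $\omega^\circ$. Run the protocol on $\omega^\circ$ with one change: the size of the residual of $j$ is counted as one more than it is. Stop when $j$ is selected.

Up to step $s'$, the size assigned to $j$ is its size under $\omega$. Together with \eqref{eq:repair}, the induction in Lemma \ref{lem:basic} shows that this run repeats the first $s'-1$ steps of the run on $\omega$ and then selects $j$. Hence $(\omega^\circ,j)$ determines $F_{s'}$, the signals stored at step $s'$, and the cell $Z(y)=S_j\setminus F_{s'}$. In particular, $y$ is confined to a known set of measure at most $1/\delta$.

Now fix $y$ as well. Consider the signals $l$ stored at step $s'$ with
\begin{equation}
y\in S_l\qquad\text{and}\qquad|\omega^\circ\cap S_l\setminus F_{s'}|\le k+1\,.
\end{equation}
Under $\omega$, their residuals contain $y$ and have size at most $k+2$. By (ii), there are at most $k(k+2)$ of them. They include the signals that decode the children of $y$, because $|B|\le k$. So $B$ is a subset of a known set of at most $v=k(k+1)(k+2)$ points, which leaves at most $2^v$ possibilities.

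\emph{Step 4: double counting.}
Let $\Phi(\eta,y,x',B)$ be the indicator that, in the run on $\eta\cup\{y\}$, the user $y$ is the child in a good couple and $(x',B)$ is a choice allowed in Step 1. Define
\begin{equation}
\Gamma=\sum_{q=0}^k\frac1{q!}\int\E\,\Phi\big(\omega,y,x',\{b_1,\ldots,b_q\}\big)\,\mu(\dd y)\,\mu(\dd x')\,\mu^q(\dd b)\,.
\end{equation}
Applying \eqref{eq:mecke} to $y$, and then using \eqref{eq:typical}, (i), (iii) and \eqref{eq:good}, we obtain
\begin{equation}
\Gamma=\E\sum_{(x,y)\text{ good}}\mu\big(Z(x)\cap S_j\big)\prod_{z\text{ child of }y}\mu(Z(z))\ge\frac{\delta^{k+1}}{k\bar a}\cdot\frac{c_1T}2\,.
\end{equation}
Applying \eqref{eq:mecke} to $(x',b_1,\ldots,b_q)$ instead, and then using Steps 2 and 3, we obtain
\begin{equation}
\Gamma=\E\sum_{x'\in\omega}\ \sum_{B\subset\omega\setminus\{x'\}}\int\Phi\big(\omega\setminus(B\cup\{x'\}),y,x',B\big)\,\mu(\dd y)\le\frac{2^{v+2}}{\delta}\,\E[W]\,.
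\end{equation}
As $c_1$, $k$, $\delta$ and $v$ are absolute constants, this proves \eqref{eq:converse}. \hfill$\square$

\subsection{Analysis of a single frame}\label{sec:batch}
We turn to the second statement. Let $M$ be a large integer, and set
\begin{equation}
K=\big\lceil\exp(30\sqrt{\log M})\big\rceil\,,\qquad D=K^3\,,\qquad J=K^4\,.
\end{equation}
Then $K=M^{o(1)}$, while $K$ exceeds every fixed power of $\log M$. Define
\begin{equation}\label{eq:g}
g(p)=\sum_{k=1}^Da_kp^{k-1}=\frac1D+\sum_{j=1}^{D-1}\frac{p^j}j+\frac{p^K}K\,,\qquad\bar n=M\int_0^1g=M+\frac{M}{K(K+1)}\,.
\end{equation}

A \emph{batch} consists of the users arriving in an interval of length $\bar n/\lambda$, ordered by arrival time. Cut the interval into consecutive \emph{classes} $D,D-1,\ldots,1$, in this order, where class $k$ contains $Ma_k/k$ users on average. Cut the classes into at most $M^{22}$ \emph{bins} in total, each with at most $M^{-20}$ users on average.

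The batch has a \emph{frame} of $M$ slots. Using common randomness, each bin of class $k$ draws $k$ frame slots, independently and uniformly. When a frame slot is transmitted, the undecoded users of the bins that drew it take part.

With probability $1-O(M^{-19})$, no bin contains two users. For the analysis, we may thus let every user draw its own slots, and let the empty bins draw theirs independently. Users and frame slots then form a bipartite multigraph. Given the degrees, the half-edges of the two sides are matched uniformly at random.

\emph{The peeling process.} We reveal the matching gradually, and call a half-edge \emph{live} until it has been matched. To \emph{remove} a user, we match its live half-edges one at a time to uniformly chosen live slot half-edges. Initially no frame slot is \emph{loaded}. Let $\rho$ be the number of loaded slots with exactly one live half-edge.

If $\rho>0$, we \emph{peel}: we match one such half-edge to a uniformly chosen live user half-edge, and remove that user. If $\rho=0$, the process is \emph{at rest} and receives one of two inputs.
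\begin{itemize}
\item If some slots are not yet loaded, between $1$ and $D$ further slots are loaded, in their natural order.
\item Otherwise the first $j$ remaining users are removed, where $1\le j\le J$. They are called \emph{seeds}. We require $j=1$ if the first remaining user has class at most $K$.
\end{itemize}
The sizes of the inputs may depend on the arrival times, the degrees, the edges revealed so far and independent randomness. They do not depend on the draws of the empty bins.

A slot is \emph{lost} if it is loaded and its last live half-edge is then matched during a removal. Every frame slot is empty when loaded, or is lost, or is used for peeling. A bin is \emph{eliminated} if its user has been removed, or if it drew a loaded slot that has no live half-edge.

\begin{proposition}\label{prop:batch}
For every such choice of inputs, the following holds with probability $1-O(M^{-19})$.
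\begin{enumerate}
\item At most $K^{24}$ slots are lost, and at most $5M(\log K)/D$ slots are empty when loaded.
\item After loading, there is a rest at which the first remaining user has class $K$. Call the earliest one the \emph{switch}. There are at least $M/(2K^2)$ seeds before the switch and at most $2M/D$ after it.
\item At every rest from the end of loading up to the switch, the first $J$ bins that are not eliminated are the bins of the first $J$ remaining users.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the state of the process.}
Give all half-edges independent uniform marks in $[0,1]$. Realise each uniform choice by taking the live half-edge with the largest mark on the relevant side. Let $\pi$ and $\alpha$ be the marks most recently chosen on the user side and on the slot side, with initial value $1$. Given the past, the live marks on the two sides are independent and uniform on $[0,\pi]$ and $[0,\alpha]$.

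Let $t$ be the number of live half-edges on either side, and let $t_0$ be its initial value. Put $\beta=\alpha t_0/M$, and let $\sigma$ be the fraction of loaded slots. Each matching multiplies $\alpha\pi$ by the maximum of $t$ independent uniform variables, independently of the past. The successive values of $\alpha\pi$ are thus distributed as the decreasing order statistics of $t_0$ uniform variables.

For a time $\theta$ in the interval of the batch, let $a_k(\theta)$ be $a_k$ times the fraction of class $k$ lying after $\theta$, and put $g_\theta(p)=\sum_ka_k(\theta)p^{k-1}$. With probability $1-O(M^{-19})$, all of the following hold with errors $O(M^{0.55})$, uniformly in their parameters.
\begin{itemize}
\item There are $Ma_k(\theta)p^k/k$ users of class $k$ from $\theta$ onwards with all marks below $p$.
\item There are $M\beta$ slot half-edges with marks below $\alpha$. For $r\le2$, exactly $r$ such marks occur in $\sigma M\ex^{-\beta}\beta^r/r!$ of the first $\sigma M$ slots.
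\item We have $t=\alpha\pi t_0=M\beta\pi$.
\end{itemize}
For fixed parameter values, these follow from Chernoff's bound and, for the slots, from the bounded differences inequality given $t_0$. The failure probabilities are $\exp(-M^{\Omega(1)})$. Uniformity follows from a grid of polynomial size and monotonicity, applied in the second item to the slots with at most $r$ marks. We also get $\beta\le t_0/M\le\log D+1$.

Write $a\approx b$ if $|a-b|\le K^{O(1)}M^{-0.45}$. Such an error is smaller than every fixed power of $1/K$.

A \emph{checkpoint} is the start of the process or the end of an input or of a peeling. At a checkpoint, call $\theta$ \emph{admissible} if all seeds so far precede $\theta$ and no remaining user does. The remaining users are then exactly the users from $\theta$ onwards with all marks below $\pi$. Call the checkpoint \emph{early} if some admissible $\theta$ lies in a class $\ell\ge2$. The early checkpoints come first and include the whole loading phase. Afterwards only users of class $1$ remain.

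A slot half-edge is live precisely if its mark is below $\alpha$ and it has not been used for peeling. A slot used for peeling has at most one mark below $\alpha$. Counting the live half-edges in three ways gives
\begin{equation}\label{eq:three}
\frac tM\approx\beta\pi\approx\pi g_\theta(\pi)\approx\beta\big(1-\sigma\ex^{-\beta}\big)+\frac\rho M\,.
\end{equation}
Consider an early checkpoint with $\rho\le2K^{23}$ and $t\ge M/(10D^2)$. Then $\beta,\pi\ge K^{-7}$, and \eqref{eq:three} yields
\begin{equation}\label{eq:fixed}
\beta\approx g_\theta(\pi)\,,\qquad1-\pi\approx\sigma\ex^{-\beta}\,.
\end{equation}
Since $g_\theta\ge1/D$, it follows that $\beta\ge0.9/D$, $\pi\ge0.8/D$ and $t\ge M/(2D^2)$. Between checkpoints, $t$ falls by at most $JD$. By induction, \eqref{eq:fixed} holds at all early checkpoints as long as $\rho$ has not exceeded $2K^{23}$.

\emph{Step 2: cascades are short.}
Consider a peeling from such a checkpoint. Let $Y\le D-1$ be the number of times that the removal hits a loaded slot with exactly two live half-edges. Then $\rho$ increases by at most $Y-1$. The removed user has on average $\approx\pi g_\theta'(\pi)/g_\theta(\pi)$ further half-edges. Each hits such a slot with probability $\approx\sigma\beta\ex^{-\beta}/\pi$. By \eqref{eq:fixed}, the conditional mean of $Y$ is $\approx(1-\pi)g_\theta'(\pi)$. We claim that
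\begin{equation}\label{eq:margin}
(1-\pi)g_\theta'(\pi)\le1-\frac1{4D^2}\,.
\end{equation}
This is clear if $1-\pi\le1/(2D)$, because $g_\theta'\le D$. Otherwise consider
\begin{equation}
h(p)=-\log(1-p)-g_\theta(p)=\sum_{j\ge0}b_jp^j\,.
\end{equation}
By \eqref{eq:fixed}, $\sigma\le1$ and $\ex^{-\beta}\ge1/(3D)$, we have $h(\pi)\ge-1/(2D)$. Moreover $b_0=-1/D$. Because the classes are arranged in decreasing order, there is $r\in\{\ell-1,\ell\}$ such that $b_j\le0$ for $j<r$ and $b_j\ge0$ for $j\ge r$. Therefore
\begin{equation}
\pi h'(\pi)=rh(\pi)+\sum_{j\ge0}(j-r)b_j\pi^j\ge rh(\pi)+\frac rD\ge\frac1{2D}\,.
\end{equation}
As $(1-\pi)h'(\pi)=1-(1-\pi)g_\theta'(\pi)$, this proves \eqref{eq:margin}. So $Y-1$ has conditional mean at most $-1/(8D^2)$.

After an input, $\rho\le JD=K^7$. Stop the ensuing cascade as soon as $\rho=0$ or the conditional mean of $Y-1$ exceeds $-1/(8D^2)$. By Azuma's inequality, the probability of $K^{20}$ peelings without stopping is at most
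\begin{equation}
\exp\left(-\frac{(K^{14}/8-K^7)^2}{2K^{20}D^2}\right)\le\ex^{-K^2/200}\,.
\end{equation}
Take a union bound over the at most $3M$ inputs. During $K^{20}$ peelings, $\rho$ stays below $2K^{23}$, so the bound on the mean cannot fail first at an early checkpoint. Hence, as long as the checkpoints are early, each cascade has at most $K^{20}$ peelings and $\rho\le2K^{23}$ throughout.

A matching made during a removal loses a slot with probability $\rho/t$. For removals starting from early checkpoints, these probabilities add up to at most $2K^{23}(1+\log t_0)\le K^{24}/10$. By Chernoff's bound for adapted indicators, at most $K^{24}$ slots are lost, except with probability $O(M^{-19})$. Later no slot is lost, since all users have degree one and seeds are removed singly when $\rho=0$.

\emph{Step 3: the process at rest.}
Consider a rest after loading, with an admissible $\theta$ in a class $\ell\ge K$. Put $u=1-\pi$. By \eqref{eq:fixed}, $u\approx\ex^{-\beta}$ and $h(\pi)\approx0$. With \eqref{eq:g}, this gives
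\begin{equation}
\sum_{j\ge\ell-1}\frac{\pi^j}j\ge\frac1{2D}\,,\qquad\sum_{j\ge\ell}\frac{\pi^j}j\le\frac2K\,.
\end{equation}
The first sum is at most $\ex^{-x}/x$ with $x=(\ell-1)u$. Hence $x\le\log(2D)$, and in particular $u=o(1)$. The second sum is at least $\pi^{2\ell}/2$. For large $M$, we conclude that
\begin{equation}\label{eq:u}
\tfrac13\log K\le\ell u\le4\log K\,,\qquad\pi^\ell\ge K^{-5}\,.
\end{equation}

At the first rest after loading, the left end of the interval is admissible, so we may take $\ell=D$. A slot that was empty when loaded has no mark below the current $\alpha$. The fraction of such slots is $\approx u\le4(\log K)/D$. This completes the proof of the first claim.

By \eqref{eq:u}, at least $M/K^{12}$ users of class $\ell-1$ remain. The next input and its cascade remove at most $J+K^{20}$ users. So the first $J$ remaining users have class at least $\ell-1$, and users of class $\ell-1$ still remain at the next rest. The arrival time of the first remaining user is always admissible. Its class starts at $D$ or $D-1$ and falls by at most one per input until it reaches $K$. Hence the switch exists.

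\emph{Step 4: counting seeds.}
At the switch, let $\theta$ be the arrival time of the first remaining user. The term $p^K/K$ of \eqref{eq:g} belongs to class $K+1$, so $g_\theta(p)\le1/D-\log(1-p)$. The number of remaining users, divided by $M$, is
\begin{equation}
\approx\int_0^\pi g_\theta\le\frac1D+\pi+u\log u\,.
\end{equation}
The fraction of slots with a live half-edge is $\approx1-(1+\beta)\ex^{-\beta}\approx\pi+u\log u$. Thus the remaining users outnumber these slots by at most $1.5M/D$.

Each of these slots is later used for peeling or lost. So there are at most $1.5M/D+K^{24}\le2M/D$ later seeds. Each of the other slots has removed at most one user by peeling. So the number of earlier seeds is at least $\bar n-M^{0.6}-M-1.5M/D\ge M/(2K^2)$.

\emph{Step 5: elimination.}
At a rest as in Step 3, the fraction of slots without a live half-edge is $\approx u(1+\log(1/u))$. By \eqref{eq:u}, this fraction is at least $\frac12u\log K$. The draws of the empty bins are independent of the process. An empty bin of class at least $\ell-1$ therefore escapes elimination with probability at most
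\begin{equation}
\exp\big(-\tfrac12(\ell-1)u\log K\big)\le\exp\big(-\tfrac17\log^2K\big)\le M^{-100}\,.
\end{equation}
Take a union bound over all bins and rests. The bin of a remaining user is never eliminated, and the first $J$ remaining users have class at least $\ell-1$. This proves the third claim.
\end{proof}

\subsection{A protocol with nearly optimal memory}\label{sec:protocol}
\textbf{Proof of the second statement of Theorem \ref{thm:main}:}
By enlarging $C$, we may assume that $m$ is large. Put $M=\lfloor m/3\rfloor$. We use windowed access, where each window consists of $M$ consecutive batches.

The AP carries out the peeling process of each batch by SIC. It ignores a singleton whose user drew that slot more than once, which it can read off the label. What remains is to supply the inputs without wasting slots.

Between the end of loading and the switch of a batch, Proposition \ref{prop:batch} tells the AP the bins of the first $J$ remaining users. We call these users \emph{helpers}. They are used in \emph{rounds}. A round uses the first $j\le J$ helpers, and all of these are decoded by its end. The AP postpones their cancellation from their own frame until then, so that a round is one seeding input for their batch. There are three kinds of rounds.

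\emph{Plain round.} One helper transmits alone.

\emph{Loading round.} One helper transmits along with successive frame slots of another batch, until it is decoded or $D$ slots have been sent. If it is still undecoded, it then transmits alone. The helper is cancelled from these slots, which form one loading input. A frame slot that is empty when loaded decodes the helper, and so is not wasted. By Proposition \ref{prop:batch}, loading a whole frame takes $O(M(\log K)/D)$ helpers.

\emph{Search round.} These rounds finish another batch after its switch. Group its bins into at most $2M/D$ consecutive blocks, each with between $D$ and $2D$ users on average. With probability $1-O(M^{-19})$, no block has more than $3D$ users. The blocks are searched in order, one per round.

To search a range $Q$ of bins, let a new helper transmit together with the undecoded users of $Q$. If the helper is decoded, then $Q$ has no undecoded user and the search of $Q$ ends. Otherwise store the signal. If $Q$ is a single bin, let its user transmit alone, as a seed of the batch being searched, and peel that batch. If not, search the first half of $Q$ and then the second half. In both cases all users of $Q$ are now decoded, and the stored signal yields the helper.

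Every slot of a search decodes one user, and each seed is the first remaining user of its batch. If a range contains an undecoded user when it is searched, then a seed is found in it. A block with $s$ seeds hence uses $O(1+s\log M)$ helpers. This is at most $J$, since $s\le3D$. By Proposition \ref{prop:batch}, finishing the batch takes $O(M(\log M)/D)$ helpers.

\emph{Schedule.} Load batch $1$ slot by slot, without helpers. For $b=1,\ldots,M$, use the helpers of batch $b$ first to finish batch $b-1$ and then to load batch $b+1$, where these exist. Then run plain rounds until batch $b$ reaches its switch. Finally, finish batch $M$ by the same search without helpers, testing each range in a slot of its own and discarding that slot.

To apply Proposition \ref{prop:batch}, first let an oracle name the bins of the helpers. The inputs of a batch then depend only on its own past and on the independent randomness of the other batches. So the proposition and the bound on the blocks hold for all $M$ batches with probability $1-O(M^{-18})$. On this event, the AP finds the same bins as the oracle. Also the helpers do not run out: each batch is asked for $O(M(\log M)/K^3)$ of them, and has at least $M/(2K^2)$ seeds before its switch.

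At most two frames and $J$ search signals are stored at any time, which is at most $3M\le m$ signals. Every slot decodes a user, except for the lost frame slots, the empty slots of the first frame and the tests for the last batch. On the same event, a window with $n$ users is thus resolved in at most
\begin{equation}
n+MK^{24}+2M
\end{equation}
slots, and this is less than $3M^2$.

\emph{Stability.} The AP abandons the schedule if an instruction cannot be carried out, if the memory would overflow, or after $3M^2$ slots. Whether or not this happens, it ends the window by discarding all signals and running the binary tree algorithm on the undecoded users of the window. This takes one slot if there are none.

Let $X$ be the total number of slots spent on a window. Its law does not depend on $\lambda$, and $\E[X^2]=O(M^4)$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to the mean. Hence
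\begin{equation}
\E[X]\le M\bar n+2MK^{24}\,.
\end{equation}
A new window becomes available every $M\bar n/\lambda$ slots, and the service times are independent copies of $X$. If $\E[X]<M\bar n/\lambda$, the waiting times are stochastically bounded by a variable of finite mean, since $\E[X^2]<\infty$, see \cite{kingman1962}. A window has at most $X$ users, and its waiting time is independent of its own service. So the expected backlog is bounded. Therefore
\begin{equation}
\MST(m)\ge\frac{\bar n}{\bar n+2K^{24}}\ge1-\frac{2K^{24}}M\,,
\end{equation}
which gives \eqref{eq:achieve}. \hfill$\square$

\section{Discussions and Conclusion}
For the collision channel with Poisson arrivals, digital feedback and an SIC receiver, we have shown that the throughput lost with $m$ stored signals is $m^{-1+o(1)}$. The converse covers every splitting rule, access rule and memory policy in this model, and it needs only a bound on the average storage.

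The result identifies the exponent. Our constant $c$ is extremely small, and our protocol requires very large $m$, so neither bound is numerically informative for a practical receiver. The bounds also differ by a factor $\exp(O(\sqrt{\log m}))$, and we have not determined whether such a factor is necessary. Finally, the converse relies on the AP subtracting only decoded packets. It would be interesting to find the trade-off for an AP that can also combine unresolved collision signals.

\end{document}
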